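# A Short Proof of Fenchel Duality for Equilibrium Problems with Saddle Functions

Claude

*Autonomous unpublished manuscript*

We consider an equilibrium problem on a nonempty compact convex subset of a Euclidean space, given by a real-valued saddle function that is defined on the whole space and vanishes on the diagonal. We give a short proof of the theorem of Bianchi and Pini on the solvability of this problem and of its Fenchel dual: the two solutions are the two components of one subgradient of a finite convex function. The proof needs no prior existence, minimax or duality theorem, and it dispenses with the boundedness and coercivity assumptions of the original results. The same argument proves their theorem on robust and optimistic problems, for data jointly convex and continuous in the second variable and in a parameter ranging over a compact convex set.

*Keywords:* Equilibrium problems, Fenchel conjugation, saddle functions, subgradients, robust solutions.

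*2020 Mathematics Subject Classification:* 49J40, 49N15, 47J20.

## 1. Introduction

Let $X$ be a Euclidean space, $K\subseteq X$ a nonempty, compact and convex set, and $F:X\times X\to\mathbb R$ a bifunction. The equilibrium problem of Blum and Oettli [7] reads

$$\text{(EP)}\qquad \text{find } \overline x\in K \text{ such that } F(\overline x,y)\ge 0\quad\text{for all } y\in K.$$

Duals of (EP) based on conjugation were proposed by Martínez-Legaz and Sosa [9] and by Bigi, Castellani and Kassay [6]. For saddle functions vanishing on the diagonal, Bianchi and Pini [5] found a dual (DEP) that is again an equilibrium problem. Their main result [5, Theorem 4.1] assumes that $F(\cdot,\overline y)$ is bounded above for some $\overline y\in K$. It states that an explicit set $S\subseteq K\times X^*$ is nonempty and consists of pairs of solutions of (EP) and (DEP). They also show that the dual value is nonnegative [5, Theorem 3.2], and that it is zero under a super coercivity assumption [5, Corollary 3.3].

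The proof in [5] first solves (EP) by an existence theorem from [4], and then obtains a multiplier from the subdifferential sum rule. To reach $S$, it computes the conjugate of a gap function, using the formula for the conjugate of a supremum and a semicontinuity theorem for marginal functions. The statements on (DEP) and on its value come from weak and strong Fenchel duality. A shorter route to $S\ne\emptyset$, which needs no boundedness, is implicit in [5, Proposition 4.3]. It still requires an existence theorem for the Minty problem, followed by the sum rule.

In this note these steps are replaced by one observation. The function

$$v(u,y^*)=\inf_{x\in K}\,\max_{y\in K}\big(\langle y^*,y\rangle-F(x+u,y)\big)$$

is finite and convex on $X\times X^*$, and *if $(\overline x^*,\overline x)$ is any subgradient of $v$ at the origin, then $(\overline x,\overline x^*)\in S$.* The statements on (DEP) then follow by substitution in the definitions. We quote only that finite convex functions are continuous and have subgradients, and that a proper closed convex function equals its biconjugate. No growth condition on $F$ is used.

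The technique is classical. The derivation of minimax theorems by conjugation goes back to Moreau [11] and Rockafellar [12, 13]; see [3] for a treatment by perturbed value functions. Ghoussoub [8] similarly obtains solutions of self-dual variational problems as subgradients of a value function. Lemma 3.1 below is a minimax theorem with a multiplier, proved in full along these lines, and we claim no novelty for its statement. What we add is the remark that perturbing both variables at once leads directly to $S$.

Section 2 fixes the notation. Section 3 contains the proof of the duality theorem, and an example that answers a question of [5] in the negative. Section 4 treats robust and optimistic problems.

## 2. Preliminaries

The dual of a Euclidean space $E$ is denoted by $E^*$, and $E^{**}$ is identified with $E$. The conjugate of $h:E\to(-\infty,+\infty]$ is $h^*(y^*)=\sup_{y\in E}(\langle y^*,y\rangle-h(y))$.

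**Proposition 2.1.** (see Corollary 10.1.1 and Theorems 23.4 and 12.2 in [14])

(i) *A convex function $h:E\to\mathbb R$ is continuous, and there exists $e^*\in E^*$ such that $h(e)\ge h(0)+\langle e^*,e\rangle$ for all $e\in E$.*

(ii) *If $h:E\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, then $h(y)=\sup_{y^*\in E^*}(\langle y^*,y\rangle-h^*(y^*))$ for all $y\in E$.*

We also use two immediate consequences of the definition of convexity. A supremum of convex functions is convex, and so is the infimum of a jointly convex function with respect to one variable ranging over a convex set.

A bifunction $F:X\times X\to\mathbb R$ is a *saddle function* if it is concave in its first variable and convex in its second. Following [5], set

$$i_K(x^*)=\min_{x\in K}\langle x^*,x\rangle,\qquad \varphi_F(y,x^*)=\sup_{z\in X}\big(\langle x^*,z\rangle+F(z,y)\big),$$

$$\Phi_F(x^*,y^*)=\sup_{y\in X}\big(\langle y^*,y\rangle-\varphi_F(y,x^*)\big)+i_K(x^*)-i_K(y^*).\tag{1}$$

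The function $\varphi_F$ is the *Fitzpatrick transform* of $F$. Since $i_K$ is finite, $\Phi_F$ is well defined with values in $[-\infty,+\infty]$. The *dual equilibrium problem* is

$$\text{(DEP)}\qquad \text{find } \overline x^*\in X^* \text{ such that } \Phi_F(\overline x^*,y^*)\ge0\quad\text{for all } y^*\in X^*.$$

We write $S_{\rm EP}$ and $S_{\rm DEP}$ for the two solution sets, $g(x)=\sup_{y\in K}(-F(x,y))$ for the *gap function* of (EP), and

$$S=\{(x,x^*)\in K\times X^*:\ \varphi_F(x,x^*)=i_K(x^*)\}.$$

## 3. Solvability of the primal and dual problems

The following lemma will be applied in this section with $D=C=K$, $L=F$ and $\alpha=0$. The general form has the same proof and will also serve in Section 4.

**Lemma 3.1.** *Let $X,Y$ be Euclidean spaces, and let $D\subseteq X$ and $C\subseteq Y$ be nonempty convex sets, with $C$ compact. Let $L:X\times C\to\mathbb R$ be concave in the first variable, and convex and continuous in the second. Suppose that $\alpha\in\mathbb R$ satisfies $\min_{y\in C}L(x,y)\le\alpha$ for all $x\in D$. Then there exist $\overline y\in C$ and $\overline x^*\in X^*$ such that*

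$$L(z,\overline y)+\langle\overline x^*,z-x\rangle\le\alpha\qquad\forall z\in X,\ \forall x\in D.\tag{2}$$

**Proof.** Define two functions on $X\times Y^*$ by

$$H(z,y^*)=\max_{y\in C}\big(\langle y^*,y\rangle-L(z,y)\big),\qquad v(u,y^*)=\inf_{x\in D}H(x+u,y^*).$$

The function $H$ is real-valued and convex, and $v(0,0)\ge-\alpha$ by assumption. Fix $x_0\in D$. For every $x\in D$,

$$H(x+u,y^*)+H(x_0-u,-y^*)\ge 2H\Big(\frac{x+x_0}{2},0\Big)\ge-2\alpha .$$

Hence $v$ is real-valued. It is convex because $H$ and $D$ are.

By Proposition 2.1(i), $v$ has a subgradient $(\overline x^*,\overline y)\in X^*\times Y$ at the origin. Thus, for all $z\in X$, $x\in D$ and $y^*\in Y^*$,

$$H(z,y^*)\ge v(z-x,y^*)\ge-\alpha+\langle\overline x^*,z-x\rangle+\langle y^*,\overline y\rangle ,$$

and therefore

$$\sup_{y^*\in Y^*}\big(\langle y^*,\overline y\rangle-H(z,y^*)\big)\le\alpha-\langle\overline x^*,z-x\rangle .$$

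Now $H(z,\cdot)$ is the conjugate of the proper, convex and lower semicontinuous function equal to $L(z,\cdot)$ on $C$ and to $+\infty$ elsewhere. By Proposition 2.1(ii), the left-hand side is the value of this function at $\overline y$. So $\overline y\in C$ and (2) holds. □

The next result contains Theorems 3.2 and 4.1 and Corollary 3.3 of [5].

**Theorem 3.2.** *Let $K$ be a nonempty, compact and convex subset of a Euclidean space $X$, and let $F:X\times X\to\mathbb R$ be a saddle function with $F(x,x)=0$ for all $x\in X$. Then*

$$\emptyset\ne S\subseteq S_{\rm EP}\times S_{\rm DEP},$$

*and*

$$\min_{x\in K}g(x)=0=\max_{x^*\in X^*}\,\inf_{y^*\in X^*}\Phi_F(x^*,y^*).\tag{3}$$

**Proof.** The choice $z=y$ in the definition of $\varphi_F$ gives

$$\varphi_F(y,x^*)\ge\langle x^*,y\rangle\qquad\forall y\in X,\ \forall x^*\in X^*.\tag{4}$$

In particular $\varphi_F(y,x^*)\ge i_K(x^*)$ for $y\in K$. Hence a pair $(\overline x,\overline x^*)\in K\times X^*$ belongs to $S$ if and only if $\varphi_F(\overline x,\overline x^*)\le i_K(\overline x^*)$, that is,

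$$F(z,\overline x)+\langle\overline x^*,z-x\rangle\le0\qquad\forall z\in X,\ \forall x\in K.\tag{5}$$

By Proposition 2.1(i), $F$ is continuous in each variable. Moreover, $\min_{y\in K}F(x,y)\le F(x,x)=0$ for $x\in K$. Lemma 3.1 therefore provides a pair satisfying (5), and $S\neq\emptyset$.

Now let $(\overline x,\overline x^*)$ be any point of $S$. Taking $z=x$ in (5), we get $F(x,\overline x)\le0$ for all $x\in K$. As in [5], we pass to (EP) by Minty's argument [10]. For $y\in K$, $t\in(0,1]$ and $x_t=(1-t)\overline x+ty$,

$$0=F(x_t,x_t)\le(1-t)F(x_t,\overline x)+tF(x_t,y)\le tF(x_t,y).$$

Dividing by $t$ and letting $t\downarrow0$ gives $F(\overline x,y)\ge0$. Thus $\overline x\in S_{\rm EP}$.

Taking $y=\overline x$ in (1) and using $\varphi_F(\overline x,\overline x^*)=i_K(\overline x^*)$, we get

$$\Phi_F(\overline x^*,y^*)\ge\langle y^*,\overline x\rangle-i_K(y^*)\ge0\qquad\forall y^*\in X^*.$$

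Thus $\overline x^*\in S_{\rm DEP}$.

Finally, $g(x)\ge-F(x,x)=0$ on $K$, while (1) and (4) give

$$\inf_{y^*\in X^*}\Phi_F(x^*,y^*)\le\Phi_F(x^*,x^*)\le0\qquad\forall x^*\in X^*.$$

These two bounds are attained at $\overline x\in S_{\rm EP}$ and $\overline x^*\in S_{\rm DEP}$ respectively, which proves (3). □

**Remark 3.3.** The growth assumptions of [5] are real restrictions. For instance, $F(x,y)=\langle c^*,y-x\rangle$ with $c^*\neq0$ describes the minimization of a linear function over $K$. It is covered by Theorem 3.2, although no function $F(\cdot,y)$ is bounded above.

It is asked in [5, Section 4] whether $S=S_{\rm EP}\times S_{\rm DEP}$ always holds. The answer is negative, even when every $-F(\cdot,y)$ is *super coercive*, that is, $-F(x,y)/\|x\|\to+\infty$ as $\|x\|\to+\infty$. The next example borrows the rotation by $\pi/2$ that Bauschke, Boţ, Hare and Moursi use for the analogous phenomenon in Attouch–Théra duality [1, Example 2.6 and Remark 5.7].

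**Example 3.4.** Let $X=\mathbb R^2$, $K=[-1,1]\times\{0\}$, $h(x)=\min_{k\in K}\|x-k\|^2$, and

$$F(x,y)=x_1y_2-x_2y_1+h(y)-h(x).$$

Since $h$ is convex and grows quadratically, $F$ satisfies the assumptions of Theorem 3.2 and every $-F(\cdot,y)$ is super coercive. For $p=(p_1,p_2)\in X^*$ we have $i_K(p)=-|p_1|$ and

$$h^*(p)=\max_{k\in K}\,\sup_{x\in X}\big(\langle p,k\rangle+\langle p,x-k\rangle-\|x-k\|^2\big)=|p_1|+\tfrac14\|p\|^2 .$$

Hence, for $|t|\le1$,

$$\varphi_F((t,0),p)-i_K(p)=h^*(p_1,p_2-t)+|p_1|=2|p_1|+\tfrac14\big(p_1^2+(p_2-t)^2\big).$$

It follows that $S=\{((t,0),(0,t)):|t|\le1\}$. By Theorem 3.2, $(0,0)\in S_{\rm EP}$ and $(0,1)\in S_{\rm DEP}$, but $((0,0),(0,1))\notin S$.

## 4. Robust and optimistic problems

Consider a family of bifunctions $F_a=F(\cdot,\cdot,a)$, $a\in A$. In the terminology of [5], the *robust problem* is the equilibrium problem on $K$ for

$$f(x,y)=\inf_{a\in A}F(x,y,a),$$

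and the *optimistic dual problem* is the equilibrium problem on $X^*$ for $\sup_{a\in A}\Phi_{F_a}$. Theorem 5.1 of [5] identifies the latter with the dual of the former, in the spirit of the "primal worst equals dual best" principle of Beck and Ben-Tal [2]. It is stated there under super coercivity and deduced from Sion's minimax theorem [15]. We follow the same deduction, with Lemma 3.1 in place of Sion's theorem.

**Theorem 4.1.** *Let $K\subseteq X$ and $A\subseteq Y$ be nonempty, compact and convex subsets of Euclidean spaces. Let $F:X\times X\times A\to\mathbb R$ be such that, for all $x,y\in X$ and $a\in A$, $F(x,x,a)=0$, $F(\cdot,y,a)$ is concave, and $F(x,\cdot,\cdot)$ is convex and continuous. Then*

$$\Phi_f=\sup_{a\in A}\Phi_{F_a}.$$

*Thus the dual of the robust problem coincides with the optimistic dual problem. Moreover, this problem and the robust problem are both solvable.*

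**Proof.** The function $f$ is real-valued, since the infimum defining it is attained. Fix $y\in X$ and $x^*\in X^*$, and put $\alpha=\varphi_f(y,x^*)$. From $f\le F_a$ we get $\alpha\le\varphi_{F_a}(y,x^*)$ for all $a\in A$, with equality if $\alpha=+\infty$.

If $\alpha$ is finite, Lemma 3.1 applies with $D=X$, $C=A$ and $L(x,a)=\langle x^*,x\rangle+F(x,y,a)$. Taking $x=z$ in (2), we obtain $\overline a\in A$ with $\varphi_{F_{\overline a}}(y,x^*)\le\alpha$.

In both cases $\varphi_f(y,x^*)=\min_{a\in A}\varphi_{F_a}(y,x^*)$. Inserting this in (1) and exchanging the suprema over $y$ and $a$ gives $\Phi_f=\sup_{a\in A}\Phi_{F_a}$.

Finally, $f$ vanishes on the diagonal. It is concave in $x$ as an infimum of concave functions, and convex in $y$ as a partial infimum of a convex function. Solvability now follows from Theorem 3.2. □
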